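# A short proof of the sufficiency of unidirectional incentive compatibility in auctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the sale of one object to risk-neutral bidders whose private values are independent and finitely supported. Yoon (2026) showed by duality and ironing that, under Bayesian incentive constraints and interim participation, ruling out overbidding does not raise the optimal revenue. We give an elementary proof by a single induction on types. If an optimal allocation rule ever decreased, the seller could pool the two types at the first decrease and then charge the lower one more. The argument also shows that every optimal mechanism in this setting deters overbidding, even though it is not required to.

*Keywords:* optimal auction, downward incentive constraint, pooling, finite type space

*JEL Classification:* D44; D82

## 1 Introduction

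This paper gives a short proof of a theorem of Yoon (2026). When risk-neutral bidders have independent private values with finite supports, a seller who needs to deter only underbidding earns no more than a seller who must deter all misreports. We prove the theorem in Yoon's model, with no regularity or symmetry assumption, by showing that every solution to the first seller's problem already satisfies the second seller's constraints.

The idea is as follows. In an optimal mechanism, each type must be indifferent between telling the truth and some lower report or staying out, since otherwise it could be charged more. Suppose that a bidder's winning probability falls from one type to the next, and consider the first place where this happens. The higher of the two types is then indifferent between their two outcomes, so the lower type strictly prefers the higher type's outcome. Averaging the two outcomes, *payments included*, costs the seller nothing and makes the lower type strictly better off. That type can now be charged more.

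The question goes back to Moore (1984), who proved the sufficiency of downward constraints for one buyer and raised the case of several. Celik (2006), Yang (2022), and Krähmer and Strausz (2025) study single-agent problems. For finite types, Yang shows by a perturbation argument that optimal downward incentive compatible mechanisms satisfy the upward constraints, and we follow the same general plan. Our perturbation is the resampling step of Hartline and Lucier (2010), which has its roots in Myerson's (1981) ironing. It is their observation that resampling one bidder's type is invisible to the others.

We know of two earlier arguments for many bidders with irregular distributions. Yoon (2026) expresses information rents through the upper envelope of the allocation rule and then matches two dual linear programs, using a least concave majorant and a triangular matrix decomposition. Independently, Berzack, Oshman, and Talgam-Cohen (2026) treat distributions with densities, for a wider class of constraints and objectives, and show that optimal auctions are monotone. Their method is the closer to ours. They bound the payments of a possibly non-monotone auction, implement the increasing rearrangement of its interim allocation by a randomized measure-preserving relabeling of bids, and design new payments that do at least as well.

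Both arguments have to control the revenue of an arbitrary non-monotone allocation rule, and this is the step we remove. By stopping at the first decrease and averaging the existing payments, we need no envelope formula, rearrangement, virtual valuation, or dual program.

Section 2 sets up the seller's two problems, and section 3 proves the theorem. Section 4 comments on the assumptions. The appendix translates the result into the reduced linear programs in which Yoon states it.

## 2 The auction problems

A seller offers one object to bidders $i=1,\ldots,n$. The possible values of bidder $i$ are $\theta_{i1}<\cdots<\theta_{iK_i}$, and we call $\theta_{ir}$ type $r$. It occurs with probability $p_{ir}>0$, independently of the other bidders' types. We write $k=(k_i,k_{-i})$ for a profile of types and put $p_{-i}(k_{-i})=\prod_{j\ne i}p_{jk_j}$.

### 2.1. Mechanisms

A mechanism $m=(a,x)$ assigns to each reported profile $k$ winning probabilities $a(k)\in\mathbb R^n_+$ and payments $x(k)\in\mathbb R^n$. Feasibility requires

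$$\sum_{i=1}^n a_i(k)\le 1\qquad\forall k. \tag{1}$$

Against truthful opponents, report $s$ gives bidder $i$ the winning probability and expected payment

$$A_{is}=\sum_{k_{-i}}p_{-i}(k_{-i})\,a_i(s,k_{-i}),\qquad X_{is}=\sum_{k_{-i}}p_{-i}(k_{-i})\,x_i(s,k_{-i}).$$

We treat staying out as report $0$, with $A_{i0}=X_{i0}=0$. The payoff of type $r$ from report $s$ is

$$u_{ir}(s)=\theta_{ir}A_{is}-X_{is}.$$

### 2.2. Incentive constraints

Unidirectional incentive compatibility and interim individual rationality together say that

$$u_{ir}(r)\ge u_{ir}(s)\qquad\forall i,\ \forall r,\ \forall s=0,\ldots,r. \tag{2}$$

Full incentive compatibility and interim individual rationality together say that

$$u_{ir}(r)\ge u_{ir}(s)\qquad\forall i,\ \forall r,\ \forall s=0,\ldots,K_i. \tag{3}$$

### 2.3. Optimal revenue

Expected revenue is $\sum_i\sum_r p_{ir}X_{ir}$. Problem **[U]** is to maximize it subject to (1) and (2), and problem **[F]** is to maximize it subject to (1) and (3).

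Problem [U] is a finite linear program. The zero mechanism satisfies its constraints, and its objective is bounded above because $X_{ir}\le\theta_{ir}A_{ir}\le|\theta_{ir}|$. Hence it has an optimal solution. We use optimality only through the following standard observation.

**Proposition 1.** (No slack) *At an optimal solution to [U], for every bidder $i$ and type $r$ there is a report $s\in\{0,\ldots,r-1\}$ with $u_{ir}(r)=u_{ir}(s)$.*

Proof: If not, add a small $\varepsilon>0$ to $x_i(r,k_{-i})$ for every $k_{-i}$. Type $r$ still prefers the truth to every lower report, report $r$ becomes less attractive to higher types, and no other constraint changes. Revenue rises by $p_{ir}\varepsilon$, a contradiction. *Q.E.D.*

## 3 Sufficiency of the downward constraints

Fix an optimal solution $m$ to [U] and a bidder $i$. We drop the subscript $i$ from $\theta$, $p$, $A$, $X$, $u$, and $K$.

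**Proposition 2.** (Adjacent types) *For every $r=1,\ldots,K$,*

$$u_r(r)=u_r(r-1)\qquad\text{and}\qquad A_r\ge A_{r-1}. \tag{4}$$

Proof: The equality in (4) at an index $s$ reads $X_s-X_{s-1}=\theta_s(A_s-A_{s-1})$. Whenever it holds, every type $t$ therefore has

$$u_t(s)-u_t(s-1)=(\theta_t-\theta_s)(A_s-A_{s-1}). \tag{5}$$

We argue by induction. Let $r\ge1$, and assume (4) at all indices $1\le s<r$. Then (5) gives $u_r(0)\le\cdots\le u_r(r-1)$, so $r-1$ is a best lower report for type $r$. By (2) and Proposition 1, $u_r(r)=u_r(r-1)$.

Suppose that $A_r<A_{r-1}$. Then $r\ge2$, and (5) with $s=r$ and $t=r-1$ gives

$$u_{r-1}(r)>u_{r-1}(r-1). \tag{6}$$

Pool the two types: whenever bidder $i$ reports $r-1$ or $r$, redraw the report from the prior conditional on this pair, and then run $m$. That is, let

$$m'(r-1,k_{-i})=m'(r,k_{-i})=\frac{p_{r-1}\,m(r-1,k_{-i})+p_r\,m(r,k_{-i})}{p_{r-1}+p_r},$$

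and let $m'=m$ at all other profiles. Averaging preserves (1). It also preserves $\sum_s p_s\,m(s,k_{-i})$ for each $k_{-i}$. By independence, expected revenue and the other bidders' payoffs from every report are therefore unchanged. We check (2) for each type $t$ of bidder $i$.

- If $t<r-1$, none of its constraints changes.
- If $t\ge r$, its truthful payoff is unchanged; for $t=r$ this is because $u_r(r)=u_r(r-1)$. Each lower report yields a lottery over old reports at most $t$, and none of those is better than the old truthful payoff.
- If $t=r-1$, its truthful payoff strictly rises by (6), while its payoffs from lower reports are unchanged.

Thus $m'$ is also optimal for [U], and under $m'$ type $r-1$ strictly prefers the truth to all of $0,\ldots,r-2$. This contradicts Proposition 1. Hence $A_r\ge A_{r-1}$. *Q.E.D.*

What remains is the textbook passage from adjacent to global constraints.

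**Theorem 1.** *In the model of section 2, every optimal solution to [U] satisfies (3). Hence [U] and [F] have the same value and the same optimal solutions.*

Proof: By (4) and (5), the difference $u_t(s)-u_t(s-1)$ is nonnegative for $s\le t$ and nonpositive for $s>t$. So $s=t$ maximizes $u_t(s)$ over $s=0,\ldots,K$. As the bidder was arbitrary, (3) holds. The second assertion follows because [U] has an optimal solution and (3) implies (2). *Q.E.D.*

## 4 Discussion

Apart from the existence of an optimum, the proof uses feasibility only in that allocations are nonnegative and can be averaged. Theorem 1 thus remains true if (1) is replaced by $a(k)\in P$ for any fixed nonempty polytope $P\subseteq\mathbb R^n_+$. An optimum still exists, because revenue is bounded above and a constant allocation $a\in P$ with payments $x_i=\theta_{i1}a_i$ satisfies (2). This covers, for example, the sale of several identical units to unit-demand bidders.

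The non-adjacent downward constraints are essential to the pooling step. After pooling, type $r+1$ can reach the old outcome of type $r-1$ by reporting $r$, and we need this outcome to be no better for it than the truth. Independence is used to keep the other bidders' incentives unchanged.

Finiteness of the type spaces gives both the existence of an optimum and the induction. We make no claim about continuous distributions, for which we refer to Berzack, Oshman, and Talgam-Cohen (2026).

## Appendix

Yoon (2026, Theorem 1) states the equality of revenues after eliminating the payments. We check that this form follows as well, without using his characterization of information rents.

For $t<K_i$, let $\Delta_{it}=\theta_{i,t+1}-\theta_{it}$ and $c_{it}=\Delta_{it}\sum_{r>t}p_{ir}$. For an allocation rule $a$ and numbers $B=(B_{it})$, put

$$W(a,B)=\sum_{i}\sum_{r=1}^{K_i}p_{ir}\theta_{ir}A_{ir}-\sum_i\sum_{t=1}^{K_i-1}c_{it}B_{it}.$$

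Yoon's program [P1] maximizes $W(a,B)$ subject to (1) and $B_{it}\ge A_{is}$ for $1\le s\le t<K_i$. His program [P2] maximizes the expected virtual surplus, which is $W(a,A)$, subject to (1) and $A_{i1}\le\cdots\le A_{iK_i}$ for every $i$.

**Corollary.** *Programs [P1] and [P2] both have the value of [U].*

Proof: Taking $B=A$ shows that $\operatorname{val}[\mathrm{P2}]\le\operatorname{val}[\mathrm{P1}]$.

Given $(a,B)$ feasible for [P1], charge bidder $i$ for report $r$ the amount

$$X_{ir}=\theta_{ir}A_{ir}-\sum_{t=1}^{r-1}\Delta_{it}B_{it}. \tag{A1}$$

The revenue is $W(a,B)$. We have $u_{ir}(r)\ge0$ because $B\ge0$, and for $1\le s<r$,

$$u_{ir}(r)-u_{ir}(s)=\sum_{t=s}^{r-1}\Delta_{it}(B_{it}-A_{is})\ge0.$$

So (2) holds, and $\operatorname{val}[\mathrm{P1}]\le\operatorname{val}[\mathrm U]$.

Finally, take an optimal solution to [U]. By (4), its allocation rule is feasible for [P2], and

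$$u_{i1}(1)=0,\qquad u_{i,t+1}(t+1)=u_{i,t+1}(t)=u_{it}(t)+\Delta_{it}A_{it}.$$

Its expected payments are thus given by (A1) with $B=A$, and its revenue is $W(a,A)$. Hence $\operatorname{val}[\mathrm U]\le\operatorname{val}[\mathrm{P2}]$. *Q.E.D.*
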